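\documentclass[12pt]{article}
\usepackage{float}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{titlesec}
\titleformat{\section}{\centering\normalfont\normalsize}{\thesection.}{1em}{}
\titleformat{\subsection}{\normalfont\normalsize}{\thesubsection}{1em}{}

\newtheorem{theorem}{Theorem}[section]
\floatstyle{plain}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\EE}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\Cost}{\mathcal{C}}

\title{A short proof that PELT has a linear expected computational cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the computational cost of PELT, an exact algorithm for finding multiple changepoints by penalised likelihood. Killick, Fearnhead and Eckley showed that its expected cost is linear in the length of the data when the segments are independent and identically distributed, the changes are large enough on average, and three fourth-moment conditions hold. We give a short proof of this theorem that uses no concentration inequality. Certain stretches of data force PELT to discard every earlier candidate changepoint, whatever was observed before. One expectation shows that such stretches have positive probability, so no candidate outlives a geometric waiting time. The argument also weakens the assumptions: it needs only first moments of the log-likelihood terms and a second moment of the segment length. An example shows that this second moment cannot be dispensed with.
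\end{abstract}

\section{INTRODUCTION}
Long series from genomics, finance and oceanography often contain many abrupt changes, and the number of changes tends to grow with the length of the record. A standard way to locate them is to minimise a penalised cost over all segmentations. Whether this is feasible depends on how the running time of the search scales with the number of observations, $n$.

Optimal Partitioning \citep{Jackson2005} finds the exact minimum in $\mathcal{O}(n^2)$ operations. The Pruned Exact Linear Time (PELT) method of \cite{Killick2012} speeds it up by discarding candidate changepoints that can no longer be optimal. The main result of that paper, its Theorem 3.2, is that the expected cost of PELT is $\mathcal{O}(n)$ under a renewal model for the changes. Later work on pruning quotes this theorem \citep{Maidstone2017,Runge2025,Romano2026}, but we know of no proof other than the original, which rests on fourth-moment estimates.

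Here we prove the theorem without those estimates. Call a window of data a \emph{barrier} if splitting it into $r$ pieces, for some $r$, lowers its cost by more than $r+1$ times the penalty. Once PELT has read a barrier, it holds no candidate from before the barrier. It is therefore enough to show that barriers occur with \emph{some} positive probability, and this follows because a random variable cannot always lie below its mean. The independence of the segments does the rest. The only outside result used in the proof is the elementary renewal theorem.

Section \ref{sec:background} sets out the algorithm and the earlier ideas on which we draw. The proof consists of Theorems \ref{thm:barrier} and \ref{thm:linear}. Section \ref{sec:penalty} and the examples in Section \ref{sec:examples}, which are not needed for it, examine how far the assumptions can be relaxed. We end by comparing the two proofs.

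\section{BACKGROUND}\label{sec:background}
Let $y_1,y_2,\ldots$ be the data and let $f(y|\theta)$ be a family of densities. For integers $0\le t<s$, the window $(t,s]$ holds the observations $y_{t+1},\ldots,y_s$ and has cost
\[
\Cost(t,s)=-\max_\theta\sum_{i=t+1}^s\log f(y_i|\theta).
\]
As in \cite{Killick2012}, we take these maxima to exist and allow segments of any positive length. Two separately fitted parameters do at least as well as a shared one, so
\begin{equation}\label{eq:split}
\Cost(t,u)+\Cost(u,s)\le\Cost(t,s),\qquad t<u<s.
\end{equation}
A segmentation is scored by adding the costs of its segments and a penalty $\beta\ge0$ for each changepoint. Throughout, $\beta$ does not depend on $n$.

\subsection{Optimal Partitioning and PELT}
Optimal Partitioning computes the best score $F(s)$ for the first $s$ observations by minimising over the position $t<s$ of the last changepoint. PELT restricts this minimisation to a set of candidates $R_s$, as shown in Algorithm \ref{alg:pelt}. From now on $F$ denotes the values that this algorithm computes.

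\begin{algorithm}[t]
\begin{footnotesize}
\rule{\textwidth}{1mm}
\underline{PELT}

{\bf Input:} Observations $y_1,\ldots,y_n$ and a penalty $\beta$.

{\bf Initialise:} $F(0)=-\beta$ and $R_1=\{0\}$.

{\bf Iterate} for $s=1,\ldots,n$
\begin{enumerate}
\item Put $F(s)=\min_{t\in R_s}\left[F(t)+\Cost(t,s)+\beta\right]$ and store a minimiser.
\item Put $R_{s+1}=\{s\}\cup\left\{t\in R_s: F(t)+\Cost(t,s)\le F(s)\right\}$.
\end{enumerate}
{\bf Output} the changepoints found by following the stored minimisers back from $n$.

\rule{\textwidth}{1mm}
\caption{{\footnotesize The PELT method for a log-likelihood cost.}}\label{alg:pelt}
\end{footnotesize}
\end{algorithm}

Iteration $s$ evaluates one cost for each member of $R_s$. With the usual convention that an evaluation takes constant time, the computational cost is proportional to
\[
W_n=\sum_{s=1}^n|R_s|.
\]

\subsection{Earlier analyses}\label{sec:earlier}
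\paragraph{{\itshape The fourth-moment argument}}
\cite{Killick2012} bound the probability that a candidate of age $j$ is still stored. They compare a single segment fitted to the last $j$ observations with the true segmentation of those observations. The advantage of the true segmentation has mean of order $j$. Bounds on fourth central moments and Markov's inequality then make the survival probability $\mathcal{O}(j^{-2})$, which is summable. (This outline of Section 6 of their Supplementary Material is from memory, and nothing below depends on it.) We borrow their comparison with the true segmentation and the calculation of its mean.

\paragraph{{\itshape Barriers}}
It is well recognised that PELT tends to discard candidates lying well before the latest clear change \citep{Fearnhead2024,Romano2026}. Theorem \ref{thm:barrier} is a precise form of this observation. Weighing the gain from splitting a window against a multiple of the penalty is also a familiar step in consistency proofs \citep[e.g.][]{Wang2020}. The word barrier comes from work on hidden Markov models \citep{Lember2010}, as does the idea of a block of data that has positive probability and cuts a dynamic program off from its past. There, barriers are used to construct infinite Viterbi paths.

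\section{PRUNING AT BARRIERS}\label{sec:main}
Define the gain of the window $(a,b]$ to be
\begin{equation}\label{eq:gain}
G(a,b)=\Cost(a,b)-\min\sum_{j=1}^r\left[\Cost(u_{j-1},u_j)+\beta\right],
\end{equation}
where the minimum is over all $r\ge1$ and all partitions $a=u_0<\cdots<u_r=b$. The window is a \emph{barrier} if $G(a,b)>\beta$. This property depends only on the observations inside the window.

\begin{theorem}\label{thm:barrier}
If $(a,b]$ is a barrier, then $t\notin R_s$ whenever $t<a$ and $s>b$.
\end{theorem}
{\bf Proof.} We first check, by induction on $s-t$, that
\begin{equation}\label{eq:exact}
F(s)\le F(t)+\Cost(t,s)+\beta\qquad\mbox{for all }0\le t<s.
\end{equation}
If $t\in R_s$, and in particular if $t=s-1$, this holds by Step 1. Otherwise $t$ was removed at some iteration $u$ with $t<u<s$, so $F(u)<F(t)+\Cost(t,u)$. Add the inductive bound $F(s)\le F(u)+\Cost(u,s)+\beta$ and use \eqref{eq:split} to obtain \eqref{eq:exact}.

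Now sum \eqref{eq:exact} over the pieces of a minimising partition in \eqref{eq:gain}. This gives $F(b)\le F(a)+\Cost(a,b)-G(a,b)$. For $t<a$, the barrier property, \eqref{eq:exact} and \eqref{eq:split} give in turn
\[
F(b)<F(a)-\beta+\Cost(a,b)\le F(t)+\Cost(t,a)+\Cost(a,b)\le F(t)+\Cost(t,b).
\]
Thus $t\notin R_{b+1}$ by Step 2, and a discarded candidate never returns. \hfill $\Box$

\medskip
Inequality \eqref{eq:exact} expresses the exactness of PELT, which is due to \cite{Killick2012}. It also explains the threshold in the definition of a barrier. On reaching $a$, an older candidate can be ahead of the candidate $a$ by at most $\beta$, and a barrier costs it more than that.

\subsection{The expected cost of PELT}\label{sec:cost}
We use the model of \cite{Killick2012}. The segment lengths $S_1,S_2,\ldots$ are IID copies of a positive integer random variable $S$, and the true changepoints are $\tau_k=S_1+\cdots+S_k$, with $\tau_0=0$. The segments $(\tau_{k-1},\tau_k]$ receive IID parameters from a distribution $\pi$, independently of the lengths. Write $\theta_i$ for the parameter in force at time $i$. Given the lengths and parameters, the observations are independent and $Y_i$ has density $f(\cdot|\theta_i)$. The segments, viewed as finite sequences of observations, are therefore IID.

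For a fixed parameter value $\theta^*$, put
\[
Z_i=\log f(Y_i|\theta_i)-\log f(Y_i|\theta^*),\qquad
B_n=\max_\theta\sum_{i=1}^n\left[\log f(Y_i|\theta)-\log f(Y_i|\theta^*)\right].
\]
Given the lengths, each $\theta_i$ has law $\pi$, so the $Z_i$ are identically distributed. Theorem 3.2 of \cite{Killick2012} takes $\theta^*$ to maximise the expected log-likelihood, and states that $\EE{W_n}\le Ln$ for some $L<\infty$ provided that
\begin{itemize}
\item[(A1)] $\EE{B_n}=o(n)$ and $\EE{[B_n-\EE{B_n}]^4}=\mathcal{O}(n^2)$;
\item[(A2)] $\EE{Z_1^4}<\infty$;
\item[(A3)] $\EE{S^4}<\infty$;
\item[(A4)] $\EE{Z_1}>\beta/\EE{S}$.
\end{itemize}
Each of these implies the corresponding condition below, so the following result contains theirs.

\begin{theorem}\label{thm:linear}
Suppose that, for some $\theta^*$,
\begin{itemize}
\item[(B1)] $\EE{B_n}=o(n)$;
\item[(B2)] $\EE{|Z_1|}<\infty$;
\item[(B3)] $\EE{S^2}<\infty$;
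\item[(B4)] $\EE{Z_1}>\beta/\EE{S}$.
\end{itemize}
Then there is an integer $N$ for which the probability $p$ that $(0,\tau_N]$ contains a barrier is positive, and for every $n$,
\begin{equation}\label{eq:bound}
\EE{W_n}\le Ln,\qquad\mbox{where}\quad L=\EE{S^2}+\frac{N\,[\EE{S}]^2}{p}.
\end{equation}
\end{theorem}
{\bf Proof.} \emph{Barriers have positive probability.} Let $M_n$ be the number of true segments that meet $(0,n]$. The elementary renewal theorem \citep[Section 3.3]{Ross1996} states that $\EE{M_n}/n\to1/\EE{S}$. In \eqref{eq:gain}, cut $(0,n]$ at the true changepoints, and bound the cost of each piece from above by using its true parameter. This gives
\[
G(0,n)\ \ge\ \Cost(0,n)+\sum_{i=1}^n\log f(Y_i|\theta_i)-\beta M_n\ =\ \sum_{i=1}^nZ_i-B_n-\beta M_n.
\]
By (B1) and (B2) the right-hand side has mean $n\left[\EE{Z_1}-\beta/\EE{S}\right]+o(n)$. By (B4) this exceeds $\beta$ for some $n=N$. Hence $G(0,N)>\beta$ with positive probability, and since $\tau_N\ge N$ we have $p>0$.

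\emph{No candidate outlives a geometric waiting time.} Fix $k\ge1$ and divide the segments after the $k$th into consecutive groups of $N$ segments. The groups are IID. Each has mean length $N\EE{S}$ and contains a barrier with probability $p$. Let $D_k$ be the total length of the groups up to and including the first that contains a barrier. The $j$th group is counted in $D_k$ exactly when none of the previous $j-1$ groups contains a barrier, and this event is independent of the $j$th group. So
\[
\EE{D_k}=\sum_{j\ge1}(1-p)^{j-1}N\EE{S}=N\EE{S}/p.
\]
By Theorem \ref{thm:barrier}, each of the $S_k$ candidates $t$ with $\tau_{k-1}\le t<\tau_k$ can lie in $R_s$ only for $t<s\le\tau_k+D_k$, and hence for at most $S_k+D_k$ values of $s$. Every candidate counted in $W_n$ is smaller than $n\le\tau_n$, so
\[
W_n\le\sum_{k=1}^nS_k(S_k+D_k).
\]
As $D_k$ depends only on segments after the $k$th, it is independent of $S_k$. Taking expectations gives \eqref{eq:bound}, and $L$ is finite by (B3). \hfill $\Box$

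\medskip
The two terms of $L$ have a direct meaning. The first pays for the time that candidates spend in their own segment, and the second for the wait until a barrier. Conditions (B1), (B2) and (B4) serve only to show that $p>0$.

Under (A3), the convention that a cost is evaluated in constant time can be relaxed too. If evaluating $\Cost(t,s)$ takes $\mathcal{O}((s-t)^2)$ operations, the same count bounds the total work by a multiple of $\sum_{k\le n}(S_k+D_k)^4$. This has mean $\mathcal{O}(n)$, because Minkowski's inequality gives $\|D_k\|_4\le N\|S\|_4\sum_{j\ge1}(1-p)^{(j-1)/4}<\infty$.

\subsection{PELT for any fixed penalty}\label{sec:penalty}
The second half of the proof gives \eqref{eq:bound} for any $N$ with $p>0$. We can therefore replace (B1), (B2) and (B4) by any other condition that produces barriers. The following one does not involve $\beta$. For parameter values $\phi$ and $\phi'$, let
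\[
\Delta=\Cost(0,\tau_2)+\sum_{i=1}^{\tau_1}\log f(Y_i|\phi)+\sum_{i=\tau_1+1}^{\tau_2}\log f(Y_i|\phi').
\]
This is the log-likelihood gained by using $\phi$ on the first segment and $\phi'$ on the second, in place of the best common value.

\begin{theorem}\label{thm:penalty}
Suppose that $\EE{S^2}<\infty$ and that $\Pr(\Delta>0)>0$ for some $\phi$ and $\phi'$. Then $\EE{W_n}=\mathcal{O}(n)$ for every fixed $\beta$.
\end{theorem}
{\bf Proof.} Choose $\epsilon>0$ with $q=\Pr(\Delta>\epsilon)>0$, and an integer $h>3\beta/\epsilon$. For $j=1,\ldots,h$, define $\Delta_j$ in the same way as $\Delta$, from the pooled data of segments $j$ and $h+j$. These are independent copies of $\Delta$. The cost does not depend on the order of the observations, so by \eqref{eq:split} the cost $\Cost(0,\tau_{2h})$ is at least the sum of the costs of the $h$ pooled pairs. Using $\phi$ on $(0,\tau_h]$ and $\phi'$ on $(\tau_h,\tau_{2h}]$, we find
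\[
\Cost(0,\tau_{2h})-\Cost(0,\tau_h)-\Cost(\tau_h,\tau_{2h})\ge\Delta_1+\cdots+\Delta_h.
\]
With probability at least $q^h$ this exceeds $3\beta$, in which case $(0,\tau_{2h}]$ is a barrier. So \eqref{eq:bound} holds with $N=2h$ and $p\ge q^h$. \hfill $\Box$

\medskip
The constant obtained here grows exponentially with $\beta$. The result describes the order of growth in $n$, and does not promise a fast algorithm when the penalty is large.

\section{EXAMPLES}\label{sec:examples}
Our first example shows that (B4) is not necessary for a linear cost. The second shows that (B3) cannot be weakened in Theorem \ref{thm:linear}.

\subsection{Changes in the Mean or Variance of Normal Data}
Let $f$ be the Normal family with unknown mean and known variance, or with known mean and unknown variance. Take $\phi\ne\phi'$ and condition on $S_1$ and $S_2$. Consider data for which $\phi$ and $\phi'$ are the maximum likelihood estimates of the two segments. No single value maximises both likelihoods, so $\Delta>0$ for these data, and by continuity for all nearby data. The observations have a positive density, so $\Pr(\Delta>0)>0$.

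Theorem \ref{thm:penalty} therefore applies to every $\pi$ and every fixed $\beta$, provided that $\EE{S^2}<\infty$. This includes the case where $\pi$ is a point mass and the distribution of the data never changes.

\subsection{Heavy-tailed Segment Lengths}
Let $f$ be the Bernoulli family, let $\pi$ be uniform on $\{0,1\}$, and take $\theta^*=1/2$. Choose any $S$ with $\EE{S}<\infty$ and $\EE{S^2}=\infty$, and any $\beta<\EE{S}\log2$. Then $Z_i=\log2$, so (B2) and (B4) hold. The sample mean tends to $1/2$ almost surely, so $B_n/n\to0$. Since $0\le B_n/n\le\log2$, condition (B1) holds as well.

Costs in this model are non-negative, so Step 1, \eqref{eq:split} and \eqref{eq:exact} show that $F$ is non-decreasing. The data are constant within a segment, so $\Cost(t,s)=0$ for $\tau_{k-1}\le t<s\le\tau_k$. Step 2 keeps a candidate in the event of a tie, and hence $t\in R_s$ for all such pairs. It follows that
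\[
W_n\ge\frac12\sum_{k:\,\tau_k\le n}S_k^2.
\]
The strong law of large numbers gives $W_n/n\to\infty$ almost surely, and Fatou's lemma gives $\EE{W_n}/n\to\infty$.

\section{DISCUSSION}
We have derived the linear expected cost of PELT from one deterministic pruning rule, one expectation and a geometric series. The original approach shows that a long window is very likely to remove a given candidate. That calls for deviation bounds both for the maximised likelihood $B_n$ and for a sum whose terms are dependent within segments of random length. Theorem \ref{thm:barrier} gives each candidate repeated, independent chances of removal, so any positive probability will do and no deviation bound is needed. Each chance begins at a true changepoint, so we also never need the law of a window that starts part-way through a segment.

The second half of the proof of Theorem \ref{thm:linear} makes no use of the likelihood. It applies to any cost that is a function of the data in the window and satisfies \eqref{eq:split}, and it allows arbitrary dependence within segments, provided that the segments are IID.

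As in the original theorem, the penalty is fixed. For penalties such as SIC that grow with $n$, the quantities $N$ and $p$ in \eqref{eq:bound} depend on $n$ and the bound need not be linear. Our results are thus consistent with the near-quadratic running times reported for PELT with logarithmic penalties and few changes \citep{Romano2026}. In that setting the functional, dual and geometric pruning rules of \cite{Maidstone2017}, \cite{Runge2025} and \cite{Romano2026} are much faster in practice.

\begin{thebibliography}{9}
\bibitem[Fearnhead and Fryzlewicz(2024)]{Fearnhead2024}
Fearnhead, P. and Fryzlewicz, P. (2024). The multiple change-in-Gaussian-mean problem. arXiv:2405.06796.

\bibitem[Jackson et~al.(2005)]{Jackson2005}
Jackson, B., Scargle, J.~D., et~al. (2005). An algorithm for optimal partitioning of data on an interval. \emph{IEEE Signal Processing Letters}, 12(2):105--108.

\bibitem[Killick et~al.(2012)]{Killick2012}
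Killick, R., Fearnhead, P., and Eckley, I.~A. (2012). Optimal detection of changepoints with a linear computational cost. \emph{Journal of the American Statistical Association}, 107(500):1590--1598. arXiv:1101.1438.

\bibitem[Lember and Koloydenko(2010)]{Lember2010}
Lember, J. and Koloydenko, A. (2010). A constructive proof of the existence of Viterbi processes. \emph{IEEE Transactions on Information Theory}, 56(4):2017--2033. arXiv:0804.2138.

\bibitem[Maidstone et~al.(2017)]{Maidstone2017}
Maidstone, R., Hocking, T., Rigaill, G., and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. \emph{Statistics and Computing}, 27(2):519--533. arXiv:1409.1842.

\bibitem[Romano et~al.(2026)]{Romano2026}
Romano, G., Liehrmann, A., Fearnhead, P., and Rigaill, G. (2026). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

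\bibitem[Ross(1996)]{Ross1996}
Ross, S.~M. (1996). \emph{Stochastic Processes}. Wiley, New York, 2nd edition.

\bibitem[Runge et~al.(2025)]{Runge2025}
Runge, V., Truong, C., and Quern\'e, S. (2025). DUST: a duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467.

\bibitem[Wang et~al.(2020)]{Wang2020}
Wang, D., Yu, Y., and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electronic Journal of Statistics}, 14(1):1917--1961.
\end{thebibliography}
\end{document}
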